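# Asymptotically Optimal Change Detection for Unnormalized Distributions with a Quantum Log-Partition Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

The LPA-CUSUM algorithm detects a change between two unnormalized distributions by calling a Monte Carlo oracle $m$ times per observation. The oracle returns an unbiased estimate, with variance $\sigma^2$, of the log-ratio of the normalizing constants. The resulting delay is that of CUSUM with the Kullback–Leibler divergence reduced by about $\sigma^2/(2m)$. This paper asks how much of the loss remains when the same oracle is run on a quantum computer.

The usual quadratic speedup suggests a loss of order $1/m^2$. For bounded models we prove that it is far smaller. Under Lorden's formulation, one quantum call per observation matches the optimal delay for known distributions up to an additive constant, although no fixed classical budget matches it even to first order. If false alarms must be controlled over every time horizon, the smallest possible loss is of exact order $e^{-\pi m/\sigma}$. A single detector attains this order without knowing $\sigma$.

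## 1 INTRODUCTION

For energy-based models, the log-likelihood ratio required by CUSUM is known only up to the constant $c=\log(Z_0/Z_1)$, where $Z_0,Z_1$ are partition functions. Adibi et al. (2024) estimate $c$ with an oracle built from thermodynamic integration. With $m$ calls per observation (their $i$), their delay is about $\log h/(D-\sigma^2/(2m))$. Here $h$ is the required mean time to a false alarm and $D$ is the Kullback–Leibler divergence.

Unlike the observations, the oracle is a computer program, so it can be run in superposition and in reverse. This reduces the mean squared error of an estimate of $c$ from order $1/m$ to order $1/m^2$. A detector, however, needs more than a small mean squared error. Over $n$ observations, overestimating $c$ by $\delta$ inflates the likelihood ratio by $e^{n\delta}$. Overestimates of every size must therefore be exponentially rare at once. We determine what quantum access achieves against this requirement.

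Our results are as follows.

- **A bounded price under Lorden's formulation.** For every $m\ge1$, a quantum detector has worst-case delay $\log h/D+O(1)$, which is optimal up to the constant (Theorem 1). Every classical detector loses a constant factor (Proposition 1).
- **An exponentially small loss under uniform false alarm control.** Suppose the probability of a false alarm by time $t$ must be at most $t/h$ for all $t$. We construct a detector that loses only $O(e^{-\pi m/\sigma})$ of the divergence (Theorem 2(a)).
- **A matching lower bound.** No quantum detector improves this order, for any model and any noisy oracle (Theorem 2(b)). A loss of $\eta$ thus costs $(\sigma/\pi)\log(1/\eta)+O(1)$ calls per observation, against about $\sigma^2/(2\eta)$ classically.

## 2 RELATED WORKS

### 2.1 Change Detection

CUSUM is due to Page (1954), and its optimality to Lorden (1971) and Moustakides (1986). The closest earlier work is Adibi et al. (2024), whose oracle model we adopt. Score-based detectors (Wu et al., 2023; Adibi et al., 2026) avoid normalization by using a different kind of access to the model. Dombowsky et al. (2026) and Bortolato (2026) normalize test statistics with classical simulations, and approach the ideal growth rate as the number of simulations grows. The uniform false alarm constraint used below also appears in Ramdas (2026).

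Work on quantum change detection (Fanizza et al., 2023; Grootveld et al., 2026) concerns streams of quantum states. Here the data are classical and only the computation is quantum. We know of no earlier study of this setting.

### 2.2 Partition Function Estimation

Amplitude estimation (Brassard et al., 2002) gives quadratic speedups for means and partition functions (Montanaro, 2015; Cornelissen and Hamoudi, 2023). Kothari and O'Donnell (2023) obtain the optimal order of accuracy at a prescribed confidence level. We use their Grover operator with complex phases, and Lemma 3 is a variant of their spectral analysis.

Imai and Hayashi (2009) express phase estimation errors as squared Fourier transforms, and observe that the best input state depends on the confidence level. Our problem requires all levels at once, with a sharp constant.

The lower bound combines the polynomial method (Beals et al., 2001) with a logarithmic integral inequality of classical type (Koosis, 1988). The upper bound uses the standard discretization of a logarithmic potential (Saff and Totik, 1997).

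## 3 PROBLEM FORMULATION

The observations $X_1,X_2,\dots$ are independent. Under $Q_\nu$ they have law $P_0$ before time $\nu$ and law $P_1$ from time $\nu$ on. Under $Q_0$ there is no change. The corresponding expectations are $\mathbb E_\nu$ and $\mathbb E_0$, and $D=\mathbb D_{\rm KL}(P_1,P_0)$.

Let $\mathcal F_t$ contain everything the detector has observed by time $t$, including the outcomes of its computations. Lorden's delay of a stopping time $\tau$ is
$$L_{\rm WADD}(\tau)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}].$$
We consider the average run length constraint and the uniform false alarm constraint:
$$\text{(ARL)}\quad \mathbb E_0\tau\ge h,\qquad\qquad \text{(UFA)}\quad Q_0(\tau\le t)\le t/h\ \text{ for all }t .$$
The second implies $\mathbb E_0\tau\ge h/2$. It also forbids a large chance of a very early false alarm.

### 3.1 The CUSUM Benchmark

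With known distributions, CUSUM at threshold $\log h$ meets both constraints and has delay $\log h/D+O(1)$. We define the **loss** of a family of detectors $(\tau_h)$ as
$$D-\liminf_{h\to\infty}\frac{\log h}{L_{\rm WADD}(\tau_h)} .$$
Zero loss means first-order optimality.

### 3.2 Unnormalized Models and the Oracle

The detector knows:

- a constant $M$;
- positive functions $\tilde P_0,\tilde P_1$ such that $U=\log(\tilde P_1/\tilde P_0)$ satisfies $|U|\le M$;
- a real diagonal operator $Y$ on a finite-dimensional Hilbert space, with $\|Y\|\le M$, which reads the oracle's output.

An **instance** is a pair $(\mu,A)$, unknown to the detector. The measure $\mu$ gives
$$Z_j=\int\tilde P_j\,d\mu\in(0,\infty),\qquad P_j=\tilde P_j\,\mu/Z_j,\qquad c=\log(Z_0/Z_1).$$
Treating $\mu$ as unknown expresses that the densities can be evaluated but not integrated (Kong et al., 2003).

The oracle is a unitary $A$. Put $\psi=A|0\rangle$ and $\langle f\rangle=\langle\psi,f\psi\rangle$. We require unbiasedness, $\langle Y\rangle=c$, and write $\sigma^2=\langle(Y-c)^2\rangle$. Any randomized circuit can be put in unitary form (Kothari and O'Donnell, 2023, Section 2). The log-likelihood ratio is $\Lambda_j=U(X_j)+c$, and $|\Lambda_j|\le2M$.

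A **detector with budget $m$** may perform arbitrary quantum operations, with at most $m$ calls per time step to $A$, $A^{-1}$ or their controlled versions. It is **classical** if it uses the oracle only by measuring $\psi$ in the standard basis, which yields ordinary samples.

False alarm constraints must hold in every instance. Delays are evaluated at an arbitrary fixed instance with $D>0$ and $\sigma>0$.

## 4 PROPOSED ALGORITHM

Time is divided into blocks of even length $n$, so that a block has $N=mn$ calls. An estimation routine turns these calls into an estimate of $c$. The routines are given in Section 5.4.

> **Algorithm 1 (Quantum LPA-CUSUM).** Given $n$, $\Gamma\ge1$ and a routine, set $b=\log(8\Gamma h)$.
>
> 1. During block 1, compute a number $a$, the *anchor*, if the routine needs one.
> 2. During each block $k\ge2$, run the routine on fresh registers. Its output $T_k$ is available at time $kn$.
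> 3. At each time $t\ge2n$, compute
> $$W(t)=\max_{1\le u\le t}\sum_{j=u}^t\Big(U(X_j)+T_{\min(\lceil j/n\rceil+1,\ \lfloor t/n\rfloor)}\Big).$$
> 4. Stop at the first such time $\tau$ with $W(\tau)\ge b$.

Each observation is normalized by the estimate from the following block once it is available, and by the latest estimate until then. An estimate begun before the change therefore has no lasting effect on post-change data.

Given $a$, the $T_k$ are independent copies of a variable $T$, independent of the observations. No quantum state is kept between blocks.

## 5 THEORETICAL ANALYSIS

All proofs are in the supplementary materials.

### 5.1 Controlling the False Alarm

**Lemma 1.** *Suppose that, conditionally on a given value of the anchor,*
$$\mathbb E\,e^{n(T-c)}\le1,\qquad \mathbb E\,e^{3n(T-c)^+}\le\Gamma. \tag{1}$$
*Then, for that value, $Q_0(\tau\le t\mid a)\le t/(4h)$ for all $t$, and $\mathbb E_0[\tau\mid a]\ge2h$.*

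### 5.2 Delay Analysis

**Lemma 2.** *Suppose that $4Mn\le b$, and that $\mathbb E[(c-T)^+\mid a]\le\epsilon<D/3$ for every value of the anchor. Then*
$$L_{\rm WADD}(\tau)\le\frac{b+2M}{D-3\epsilon}.$$

The proof allows arbitrary outputs from the block containing the change and from all earlier blocks. The bound therefore does not come from hiding information from Lorden's supremum in unmeasured memory.

### 5.3 Number of Oracle Calls

We first record a benchmark, which follows quickly from Lorden's lower bound. It shows that the loss of LPA-CUSUM is unavoidable with ordinary samples.

**Proposition 1.** *Every family of classical detectors with budget $m$ satisfying (ARL) or (UFA) has positive loss. As $m\to\infty$, this loss is at least $\sigma^2/(2m)-O(m^{-2})$.*

With quantum calls, the loss under (ARL) disappears.

**Theorem 1.** *For every $m\ge1$ there is a family of detectors with budget $m$ that satisfies (ARL) and has, at every instance with $D>0$,*
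$$\limsup_{h\to\infty}\Big(L_{\rm WADD}(\tau_h)-\frac{\log h}{D}\Big)\le C\Big(\frac{1+M}{D}+\frac{Me^{CM/m}}{D^2}\Big),$$
*where $C$ is an absolute constant. Conversely, every detector satisfying (ARL) has $L_{\rm WADD}\ge\log h/D-O(1)$, even if it knows the instance.*

Under (UFA) a loss remains, and we determine it up to a constant factor.

**Theorem 2.**

*(a) For every $m\ge1$ there is a family of detectors with budget $m$ that satisfies (UFA) and has, at every instance with $D,\sigma>0$,*
$$\text{loss}\le C_+\,e^{-\pi m/\sigma}.$$
*The constant $C_+$ depends only on $M$ and $\sigma$. The detectors use neither $\sigma$ nor $D$.*

*(b) For every instance with $D,\sigma>0$ there is $C_->0$ such that, for every $m\geq 1$, every family with budget $m$ satisfying (UFA) has*
$$\text{loss}\ge C_-\,e^{-\pi m/\sigma}.$$

**Remark 1.** The two constraints differ for the following reason. Under (ARL), it suffices to control false alarms on the event that an initial estimate of $c$ is accurate. A later revision then has to be tested against one tiny interval, which is cheap with quantum calls. Under (UFA), an estimate has to be tested against every smaller value of $c$. Each factor of $e$ in the range of possible errors then costs $\sigma/\pi$ calls per observation.

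### 5.4 Partition Function Estimation

#### 5.4.1 A First Approach

We quote two known estimators.

**(E1)** If $\sigma\le\bar\sigma$, then $O(\lceil\bar\sigma/\delta\rceil\lceil x\rceil)$ calls give an estimate $\hat c$ with $\Pr(|\hat c-c|>\delta)\le e^{-x}$ (Kothari and O'Donnell, 2023, Theorem 1.1).

**(E2)** For an absolute constant $C_0\ge1$ and every $N\geq 1$, at most $N$ calls give $\hat c\in[-M,M]$ with $\mathbb E|\hat c-c|\le C_0M/N$. Indeed, Theorem 12 of Brassard et al. (2002) gives $\Pr(|\hat c-c|>xM/N)=O(1/x)$. The median of three runs has tail $O(1/x^2)$.

Applying (E1) at dyadic accuracies already gives a logarithmic budget, with an unspecified constant.

**Proposition 2.** *Restrict attention to instances with $\sigma\le\bar\sigma$, where $\bar\sigma$ is known. For $0<\eta\le M$, a loss of at most $9\eta$ is attainable under (UFA) whenever $m\ge C\big(M+\bar\sigma\log(2M/\eta)\big)$, with $C$ absolute.*

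Theorems 1 and 2 need finer tools.

#### 5.4.2 Testing a Proposed Value

Let $a\in[-M,M]$ be a proposed value of $c$, and let $0<s\le2M$. Put $B=2M/s\ge1$ and $y=(a-Y)/s$, so that $\|y\|\le B$. Define
$$G=(2\psi\psi^*-I)\,\frac{1+\mathrm iy}{1-\mathrm iy},\qquad v=\frac{(1-\mathrm iy)\psi}{\|(1-\mathrm iy)\psi\|}.$$

**Lemma 3.** *We have $\|Gv-v\|\le2|\langle y\rangle|$. Every eigenvalue $e^{\mathrm i\theta}$ of $G$, with $|\theta|\le\pi$, satisfies*
$$|\langle y\rangle|\le4B^2|\theta|,\qquad \langle y\rangle\le g(\theta)+\frac{z^2}{16B^3},$$
*where $g(\theta)=(\sin\theta)^++25B^3(1-\cos\theta)$ and $z=(\langle y^2\rangle-1)^+$.*

An attempt to prepare $v$ costs one call: prepare $\psi$ and make a measurement with Kraus operator $(1-\mathrm iy)/\sqrt{1+B^2}$. Success is observed, and has probability at least $1/(1+B^2)$.

For even $d$, the unitary $\sum_{|l|\le d/2}|l\rangle\langle l|\otimes G^l$ costs $d$ calls. The reason is that $G$ and $G^{-1}$ are products of known unitaries with the same reflection $A(2|0\rangle\langle0|-I)A^{-1}$. Hence $d/2$ controlled reflections serve both signs of $l$, as in Babbush et al. (2018).

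Apply this unitary to $\sum_l\alpha_l|l\rangle\otimes v$. The first register is left in the state $\sum_l\alpha_le^{\mathrm il\theta}|l\rangle$, where $\theta$ is a random eigenphase drawn from the spectral distribution of $G$ in $v$. By Lemma 3,
$$\mathbb E|e^{\mathrm i\theta}-1|^2\le4\langle y\rangle^2. \tag{2}$$

Let $F_K(x)=|K^{-1}\sum_{l=0}^{K-1}e^{\mathrm ilx}|^2$. We will use the elementary bounds
$$1-F_K(x)\le\tfrac12K^2|e^{\mathrm ix}-1|^2,\qquad F_K(x)\le\tfrac14\ \text{ for }2\pi/K\le|x|\le\pi. \tag{3}$$
The routines measure the first register in two ways.

**Click test of odd order $K$.** Make one attempt to prepare $v$. If it succeeds, take $d=K-1$ and constant $\alpha_l$, and report a click if the register is found orthogonal to its initial state. Given success and $\theta$, a click has probability $1-F_K(\theta)$. The total cost is at most $K$ calls.

**Window test.** Let $p(x)=\frac1{2\pi}|\sum_l\alpha_le^{\mathrm ilx}|^2$ and $0<\rho<\pi$. Put $e_\phi=\sum_le^{\mathrm il\phi}|l\rangle$. The operator $\frac1{2\pi}\int_{-\rho}^{\rho}e_\phi e_\phi^*\,d\phi$ lies between $0$ and $I$, so it defines a test. Given $\theta$, this test passes with probability $\int_{-\rho}^\rho p(\theta-\phi)\,d\phi$.

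#### 5.4.3 The Anchored Estimator

The anchor $a$ is computed by (E2) with $N$ calls. Put
$$\epsilon_0=2C_0M/N,\qquad \Gamma=2e^{3n\epsilon_0}=2e^{6C_0M/m},\qquad \lambda=840C_0e^{2520M/m}.$$

> **Routine A.**
>
> 1. Compute $\hat c$ by (E2) with $N/2$ calls, and let $\delta=\hat c-a$.
> 2. If $\delta\le\lambda M/N$, set $T'=a$.
> 3. Otherwise let $K$ be the least odd integer with $K\ge101M/\delta$. Run $r=\lfloor N/(2K)\rfloor$ click tests of order $K$, with proposed value $a$ and $s=2M$. Set $T'=\hat c$ if there are at least $r/4$ clicks, and $T'=a$ if not.
> 4. Return $T=T'-(\log\Gamma)/n$.

**Lemma 4.** *If $|a-c|\le\epsilon_0$, Routine A satisfies (1). For every $a\in[-M,M]$, it satisfies $\mathbb E[(c-T)^+\mid a]\le Ce^{CM/m}/n$, with $C$ absolute.*

#### 5.4.4 The Estimator Without an Anchor

The next lemma supplies windows with a prescribed decay.

**Lemma 5.** *Let $d\ge1$ be an integer. Let $w(x)=\sum_l\hat w_le^{\mathrm ilx}$ be a real trigonometric polynomial with $w(0)=0$ and $\sum_l|l||\hat w_l|\le d$. There is a polynomial $q$ of degree $d$ such that $p(x)=|q(e^{\mathrm ix})|^2$ is a probability density on $[-\pi,\pi]$ and*
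$$p(x)\le(2d+2)^9e^{-w(x)}.$$

We apply it to a multiple of
$$\omega(x)=\frac1\pi\sum_{l=1}^K\frac{1-\cos lx}{l^2}+\frac{\sin x}{2}+\frac{1-F_K(x)}{K}+26B^3(1-\cos x). \tag{4}$$
Near zero, the first two terms approximate $x^+$. The window is asymmetric because only overestimates of $c$ cause false alarms.

Let $m'=m-\lceil M\rceil-2$ and $d=m'n$. If $m'<1$, the following routine rejects immediately.

> **Routine B.**
>
> 1. Take $n$ ordinary samples of $Y$. Let $a$ be their mean, and let $s^2$ be their empirical variance plus $M^2n^{-1/4}$. Put $B=2M/s$ and $K=\lfloor\exp(\pi m'/s-28\pi B^3)\rfloor$. Reject if $K<4$.
> 2. Take $\lceil M\rceil n$ new samples. Reject if their average of $(a-Y)^2$ exceeds $s^2$.
> 3. Make up to $n$ attempts to prepare $v$. Reject if all fail.
> 4. Run the window test with $\rho=3\pi/K$ and the density given by Lemma 5 for $w=ns\,\omega$. Reject if it fails.
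> 5. On rejection, return $T=-M-(\log2)/n$. Otherwise return the larger of this number and
> $$T_*=a-\frac{250sB^3}{K}-\frac{\log\big(4\pi(2d+2)^9\big)}{n}.$$

Here $a$ is recomputed in every block. The routine uses at most $mn$ calls.

**Lemma 6.** *In every instance and for every even $n$, Routine B is well defined and satisfies (1) with $\Gamma=e^{6Mn}$. If $\sigma>0$, then*
$$\limsup_{n\to\infty}\mathbb E(c-T)^+\le C(M,\sigma)\,e^{-\pi m/\sigma}.$$

## 6 EXAMPLE AND LIMITATIONS

**Boltzmann distributions.** For a temperature change in a finite spin system, $U$ is a multiple of the energy and $\mu$ is the density of states. The thermodynamic integration oracle returns $-U$ at a random intermediate temperature, so both boundedness assumptions hold.

Suppose $M$ and $D$ grow in proportion to the system size. With $m=\lceil M\rceil$, the limiting excess delay in Theorem 1 is bounded uniformly in that size. Proposition 2, with $\bar\sigma=M$, gives relative loss $\varepsilon$ under (UFA) from $O(M\log(2/\varepsilon))$ calls per observation.

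**Limitations.** We count calls on a noiseless quantum computer, do not count other gates, and report no experiments. The constant $C_+$ is large: the additive term in Routine B's budget is of order $1+M^3/\sigma^2$. The lower bounds treat the oracle as a black box. Proposition 1 uses the fact that Lorden's supremum covers past oracle outputs, and makes no claim about Pollak's criterion.

## References

- Adibi, A., Kulkarni, S., Poor, H. V., Banerjee, T., and Tarokh, V. (2024). Asymptotically optimal change detection for unnormalized pre- and post-change distributions. arXiv:2410.14615. Also *Sequential Analysis* 45(2), 2026.
- Adibi, A., Maleki, M., Kulkarni, S., and Poor, H. V. (2026). Quickest change detection with diffusion-integrated scores. arXiv:2610.12200.
- Babbush, R., et al. (2018). Encoding electronic spectra in quantum circuits with linear T complexity. *Phys. Rev. X* 8.
- Beals, R., Buhrman, H., Cleve, R., Mosca, M., and de Wolf, R. (2001). Quantum lower bounds by polynomials. *J. ACM* 48.
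- Bortolato, E. (2026). Betting against the simulator: Monte Carlo e-processes under adaptive actions. arXiv:2611.37583.
- Brassard, G., Høyer, P., Mosca, M., and Tapp, A. (2002). Quantum amplitude amplification and estimation. *Contemp. Math.* 305.
- Cornelissen, A., and Hamoudi, Y. (2023). A sublinear-time quantum algorithm for approximating partition functions. *SODA*.
- Dombowsky, A., Engelhardt, B. E., and Ramdas, A. (2026). Besag–Clifford e-values for unnormalized testing. arXiv:2603.15845.
- Fanizza, M., Hirche, C., and Calsamiglia, J. (2023). Ultimate limits for quickest quantum change-point detection. *Phys. Rev. Lett.* 131.
- Grootveld, A., et al. (2026). Asymptotically optimal quantum universal quickest change detection. arXiv:2602.02950.
- Imai, H., and Hayashi, M. (2009). Fourier analytic approach to phase estimation. arXiv:0810.5602; *New J. Phys.* 11.
- Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D., and Tan, Z. (2003). A theory of statistical models for Monte Carlo integration. *J. R. Stat. Soc. B* 65.
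- Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.
- Kothari, R., and O'Donnell, R. (2023). Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*; arXiv:2208.07544.
- Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42.
- Montanaro, A. (2015). Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A* 471.
- Moustakides, G. V. (1986). Optimal stopping times for detecting changes in distributions. *Ann. Statist.* 14.
- Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41.
- Ramdas, A. (2026). A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752.
- Saff, E. B., and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.
- Wu, S., Diao, E., Banerjee, T., Ding, J., and Tarokh, V. (2023). Score-based quickest change detection for unnormalized models. *AISTATS*.

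# SUPPLEMENTARY MATERIALS

## A Proof of Lemma 1

Condition on the anchor. Fix $t\ge2n$, and put $\bar k=\lfloor t/n\rfloor$ and $\Delta_k=T_k-c$. In $W(t)$, the observations after time $(\bar k-2)n$ use $T_{\bar k}$, and there are fewer than $3n$ of them. Each block $k\le\bar k-2$ uses $T_{k+1}$.

For $u\le t$ lying in block $k$, define
$$V_u=\exp\Big(3n\Delta_{\bar k}^++\sum_{j=u}^t\Lambda_j+n\sum_{k<k'\le\bar k-2}\Delta_{k'+1}\Big).$$
Define $V_u'$ in the same way, with the last sum over $k\le k'\le\bar k-2$. If $k\le\bar k-2$, the part of block $k$ from $u$ on contributes an error of at most $\max(0,n\Delta_{k+1})$. Hence $e^{W(t)}\le\max_u\max(V_u,V_u')$.

As $u$ decreases from $t$, each of $V_u$ and $V'_u$ is multiplied by independent factors of $Q_0$-mean at most one. Both are therefore nonnegative supermartingales with initial mean at most $\Gamma$. The maximal inequality gives
$$Q_0(W(t)\ge b\mid a)\le2\Gamma e^{-b}=\frac1{4h}.$$
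A union bound proves the first claim. The second follows from $\mathbb E_0[\tau\mid a]\ge\int_0^{4h}(1-t/(4h))\,dt=2h$. ∎

## B Proof of Lemma 2

Let $k_0=\lceil\nu/n\rceil$. Condition on $\mathcal F_{\nu-1}$ and on all outcomes of the computations in blocks $1,\dots,k_0$. This fixes the anchor. The post-change observations and the $T_k$ with $k>k_0$ remain independent, with their usual laws given $a$.

Assume $\tau\ge\nu$, and put $S(t)=\sum_{j=\nu}^t\Lambda_j$. We claim that for $\nu-1\le t<\tau$,
$$S(t)\le b+3n\sum_{k_0<k\le t/n}(c-T_k)^+.$$
If $t-\nu+1<2n$, this holds because $S(t)\le4Mn\le b$. Otherwise $t\ge(k_0+1)n$. The observations $\nu,\dots,t$ then use only estimates $T_k$ with $k_0<k\le t/n$, each at most $3n$ times, and the claim follows from $W(t)<b$.

Fix $t_*\ge\nu$ and let $\tau'=\min(\tau,t_*)$. The claim at time $\tau'-1$ gives
$$S(\tau')\le b+2M+3n\sum_{k>k_0}(c-T_k)^+\mathbf 1\{\tau'\ge kn\}.$$
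The event $\{\tau'\ge kn\}$ is independent of $T_k$, and at most $(\tau'-\nu+1)/n$ of these events occur. By Wald's identity,
$$D\,\mathbb E(\tau'-\nu+1)\le b+2M+3\epsilon\,\mathbb E(\tau'-\nu+1).$$
Rearrange and let $t_*\to\infty$. ∎

## C Proof of Proposition 1

**Nearby models.** Let $\Psi(\beta)=\log\int e^{\beta U}\tilde P_0\,d\mu$. This function is smooth, and strictly convex because $D>0$. The reference measure $\mu_\beta=e^{\beta U}\mu$ has pre-change law $P_\beta\propto e^{\beta U}P_0$ and log-ratio $c_\beta=\Psi(\beta)-\Psi(1+\beta)$.

The derivative of $c_\beta$ at zero is negative. So for each small $\delta\ge0$ there is $\beta=O(\delta)$ in $[0,1]$ with $c_\beta=c-\delta$. For this $\beta$,
$$\mathbb D_{\rm KL}(P_1,P_\beta)=D-\delta+\big[\Psi(1+\beta)-\Psi(1)-\beta\Psi'(1)\big]=D-\delta+O(\delta^2). \tag{5}$$

**Reduction to Lorden's bound.** Let $\chi$ be the law of the measured basis state, and let $\chi_u\propto e^{-uY}\chi$ for small $u>0$. Under $\chi_u$ the mean of $Y$ is $c-\delta$, where $\delta=u\sigma^2+O(u^2)$. Also $\mathbb D_{\rm KL}(\chi,\chi_u)=u^2\sigma^2/2+O(u^3)$. Any unitary preparing $\chi_u$ forms an instance together with $\mu_\beta$.

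A classical detector is a stopping rule for independent vectors, each holding an observation, $m$ samples and a random seed. Apply it to the problem with pre-change law $P_\beta\otimes\chi_u^{\otimes m}$ and post-change law $P_1\otimes\chi^{\otimes m}$.

Its run length there is at least $h/2$, by the constraint in the nearby instance. Its Lorden delay equals that in the original instance: the conditional delay is the same function of the past, and the two pre-change laws are equivalent.

Lorden (1971) shows that this delay is at least $(1-o(1))\log h/I$, where $I$ is the divergence of the post-change law from the pre-change law. By (5),
$$I=D-u\sigma^2+\tfrac12mu^2\sigma^2+O(u^2+mu^3).$$
A sufficiently small $u$ gives $I<D$. The choice $u=1/m$ gives the second claim. ∎

## D Proof of Theorem 1

**Upper bound.** It suffices to treat $h\ge e^{8M}$. Use Algorithm 1 with Routine A and $n=2\lfloor\log h/(8M)\rfloor$, so that $4Mn\le b$.

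By (E2) and Markov's inequality, $|a-c|\le\epsilon_0$ with probability at least $1/2$. Lemmas 1 and 4 then give $\mathbb E_0\tau\ge h$.

For large $h$, Lemma 2 applies with $\epsilon=Ce^{CM/m}/n$ and gives
$$L_{\rm WADD}\le\frac{\log h+\log(8\Gamma)+2M}{D}+\frac{3\epsilon\log h}{D^2}+o(1).$$
Since $(\log h)/n\to4M$ and $\log\Gamma\le\log 2+6C_0M$, the bound follows.

**Lower bound.** This part is classical. We include a proof that covers randomized rules and discrete laws. By truncation, it suffices to show that every bounded stopping time satisfies
$$\log\mathbb E_0\tau\le D\,L_{\rm WADD}(\tau)+\frac1{1-\varrho},\qquad \varrho=\mathbb E_0e^{\Lambda_1/2}<1. \tag{6}$$

Let $R_0=0$ and $R_t=(1+R_{t-1})e^{\Lambda_t}$. Then $\mathbb E_0R_\tau=\mathbb E_0\tau$. A change of measure gives
$$\mathbb E_0\sum_{t\le\tau}(1+R_{t-1})=\sum_{\nu\ge1}\mathbb E_\nu(\tau-\nu+1)^+\le L_{\rm WADD}\,\mathbb E_0\tau .$$
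Since $\mathbb E_0[\sqrt{R_t}\mid\mathcal F_{t-1}]\le\varrho(1+\sqrt{R_{t-1}})$, we also have
$$\mathbb E_0\sum_{t\le\tau}\sqrt{R_{t-1}}\le\frac{\varrho}{1-\varrho}\,\mathbb E_0\tau .$$

Let $f(R)=R\log R$. Using $f(1+R)-f(R)\le1+\log(1+R)\le1+\sqrt R$, we get
$$\mathbb E_0[f(R_t)\mid\mathcal F_{t-1}]-f(R_{t-1})\le D(1+R_{t-1})+1+\sqrt{R_{t-1}}.$$
Sum up to $\tau$ and use Jensen's inequality, $\mathbb E_0f(R_\tau)\ge f(\mathbb E_0\tau)$. Dividing by $\mathbb E_0\tau$ proves (6). ∎

## E Proof of Theorem 2

**Part (a).** Use Algorithm 1 with Routine B, $n=2\lceil\sqrt{\log h}\rceil$ and $\Gamma=e^{6Mn}$. Lemmas 1 and 6 give (UFA). Moreover $b\ge4Mn$ and $b\sim\log h$.

Let $\epsilon_*=C(M,\sigma)e^{-\pi m/\sigma}$. If $3\epsilon_*<D$, Lemmas 2 and 6 bound the loss by $3\epsilon_*$. Otherwise the loss is at most $D\le3\epsilon_*$.

**Part (b).** We first limit how fast a trigonometric polynomial can decay away from a point.

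**Lemma 7.** *Let $\Pi\ge0$ be a trigonometric polynomial of degree at most $d$, with $\Pi(0)>0$. For $0<r<1$,*
$$\frac1{2\pi}\int_{-\pi}^\pi\frac{1-r^2}{|1-re^{\mathrm ix}|^2}\log\frac1{\Pi(x)}\,dx\le\log\frac1{\Pi(0)}+2d\log\frac2{1+r}.$$

*Proof.* By the Fejér–Riesz theorem, $\Pi(x)=|q(e^{\mathrm ix})|^2$, where $q(\zeta)=q_0\prod_{j=1}^d(1-\zeta_j\zeta)$ and $|\zeta_j|\le1$. By Poisson's formula, the left side equals $-\log|q(r)|^2$. Next,
$$1-r\zeta_j=\tfrac{1+r}2(1-\zeta_j)+\tfrac{1-r}2(1+\zeta_j),\qquad \operatorname{Re}\frac{1+\zeta_j}{1-\zeta_j}\ge0 .$$
Hence $|1-r\zeta_j|\ge\frac{1+r}2|1-\zeta_j|$. Multiplying over $j$ gives Rivlin's inequality $|q(r)|\ge(\frac{1+r}2)^d|q(1)|$, which proves the lemma. ∎

*Nearby oracles.* The vector $\psi^\perp=-(Y-c)\psi/\sigma$ is a unit vector orthogonal to $\psi$. Let $A_x$ be $A$ followed by the rotation through angle $x$ in the plane of $\psi$ and $\psi^\perp$. Its entries are trigonometric polynomials in $x$ of degree at most one. It prepares $\psi\cos x+\psi^\perp\sin x$, in which $Y$ has mean $c-2\sigma x+O(x^2)$.

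By (5), there are $x_0\in(0,1]$ and $C_1\geq 0$, depending only on the instance, with the following property. For each $x\in[0,x_0]$ there is $\beta\in[0,1]$ such that $(\mu_\beta,A_x)$ is an instance and
$$\mathbb D_{\rm KL}(P_1,P_\beta)\le D-2\sigma x+C_1x^2. \tag{7}$$

*The alarm probability.* Suppose the loss is less than some $\eta$ with $0<\eta<\min(x_0,D/2)$. For large $h$ we then have $\mathbb E_1\tau\le\log h/(D-\eta)$. Put $t=\lfloor\log h/(D-2\eta)\rfloor$. Markov's inequality gives $Q_1(\tau\le t)\ge\eta/D$.

Let $\mathcal E$ be the event $|\sum_{j\le t}U(X_j)-t\Psi'(1)|\le t^{2/3}$. Its probability under $Q_1$ tends to one. For real $x$, let $\Pi(x)$ be the probability of $\{\tau\le t\}\cap\mathcal E$ when all observations have law $P_1$ and the calls are answered by $A_x$. Then $0\le\Pi\le1$, and $\Pi(0)\ge\eta/(2D)$ for large $h$.

For fixed observations, defer all measurements. Each call raises the degree in $x$ of the amplitudes by at most one. Squaring, and then averaging over the observations, shows that $\Pi$ is a trigonometric polynomial of degree at most $2mt$.

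*Change of measure.* On $\mathcal E$, the log-likelihood ratio of $P_1^{\otimes t}$ to $P_\beta^{\otimes t}$ is at most $t\,\mathbb D_{\rm KL}(P_1,P_\beta)+t^{2/3}$. Constraint (UFA) in the instance $(\mu_\beta,A_x)$ therefore gives
$$\Pi(x)\le\frac th\exp\big(t\,\mathbb D_{\rm KL}(P_1,P_\beta)+t^{2/3}\big).$$
Now use (7), $\log h\ge t(D-2\eta)$ and $\Pi\le1$. Uniformly on $[0,x_0]$,
$$\frac1t\log\frac1{\Pi(x)}\ge(2\sigma x-C_1x^2-2\eta)^+-o(1).$$

*Conclusion.* Apply Lemma 7 with $d=2mt$. The integrand is nonnegative, so we may restrict it to $[\eta,x_0]$. Dividing by $t$ and letting $h\to\infty$ gives
$$\frac1{2\pi}\int_\eta^{x_0}\frac{1-r^2}{|1-re^{\mathrm ix}|^2}(2\sigma x-C_1x^2-2\eta)^+dx\le4m\log\frac2{1+r}.$$
Divide by $1-r$, let $r\uparrow1$, and use $|1-e^{\mathrm ix}|\le x$. We obtain
$$2\pi m\ge\int_\eta^{x_0}\frac{2\sigma x-C_1x^2-2\eta}{x^2}\,dx\ge2\sigma\log\frac{x_0}\eta-C_1x_0-2 .$$
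Thus $\eta\ge x_0e^{-(C_1x_0+2)/(2\sigma)}e^{-\pi m/\sigma}$. This proves (b) with
$$C_-=\min\big(D/2,\ x_0e^{-(C_1x_0+2)/(2\sigma)}\big).\qquad∎$$

## F Proof of Proposition 2

For each $j\ge0$ with $\delta_j=2^j\eta\le M$, use (E1) to obtain $\hat c_j$ with $\Pr(|\hat c_j-c|>\delta_j)\le e^{-5n\delta_j}$. For large $n$ this takes $O(n\sum_j(\bar\sigma+\delta_j))$ calls, which fits the budget.

Let $T'$ be $\min_j(\hat c_j+\delta_j)$, clipped to $[-M,M]$. Either $T'-c\le2\eta$, or $T'-c\in(2\delta_j,4\delta_j]$ for some $j$. The latter forces $\hat c_j-c>\delta_j$. Hence, for large $n$,
$$\mathbb E\,e^{n(T'-c)}\le e^{2n\eta}+\sum_je^{-n\delta_j}\le e^{3n\eta}.$$
So $T=T'-3\eta$ satisfies (1) with $\Gamma=e^{6Mn}$. Since $\Pr(T'<c)\to0$, we have $\limsup_n\mathbb E(c-T)^+\le3\eta$. Conclude as in the proof of Theorem 2(a). ∎

## G Proof of Lemma 3

Directly from the definition,
$$G(1-\mathrm iy)\psi=(1-\mathrm iy)\psi+2\mathrm i\langle y\rangle\psi .$$
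Since $\|(1-\mathrm iy)\psi\|\ge1$, the first claim follows.

Let $Gu=e^{\mathrm i\theta}u$ with $u\ne0$. We prove the bound $|\langle y\rangle|\le4B^2|\theta|$ together with
$$\langle y\rangle\le\theta^++4B^3\theta^2+\frac{z^2}{16B^3}. \tag{8}$$
This suffices, because $\theta^+\le(\sin\theta)^++\theta^2$ and $\theta^2\le5(1-\cos\theta)$ on $[-\pi,\pi]$. If $|\theta|>1/(2B)$, both bounds follow from $|\langle y\rangle|\le B$.

Suppose $|\theta|\le1/(2B)$, and put $\xi=\tan(\theta/2)$. Then $|\xi|\le|\theta|/2+\theta^2/8\le\frac9{16}|\theta|$, so $B|\xi|<1/2$. With $\Phi=(1+\mathrm iy)/(1-\mathrm iy)$, the eigenvalue equation reads
$$(\Phi+e^{\mathrm i\theta})u=2e^{\mathrm i\theta}\langle\psi,u\rangle\psi,\qquad\text{where}\quad\Phi+e^{\mathrm i\theta}=\frac{2(1+\xi y)}{(1-\mathrm iy)(1-\mathrm i\xi)} .$$
This operator is invertible. Hence $\langle\psi,u\rangle\ne0$ and
$$u=\langle\psi,u\rangle\Big(1+\mathrm i\,\frac{\xi-y}{1+\xi y}\Big)\psi .$$
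Taking the inner product with $\psi$ gives $\big\langle\frac{y-\xi}{1+\xi y}\big\rangle=0$. Equivalently,
$$\langle y\rangle=\xi\,\Big\langle\frac{1+y^2}{1+\xi y}\Big\rangle .$$

We have $0<(1+\xi y)^{-1}\le1+2B|\xi|\le2$ and $1+y^2\le2B^2$. This gives $|\langle y\rangle|\le4B^2|\theta|$.

If $\theta\le0$, then $\langle y\rangle\le0$ and (8) holds. If $\theta>0$, then $\xi(1+2B\xi)\le\theta/2+B\theta^2$, and so
$$\langle y\rangle\le(\theta/2+B\theta^2)(1+\langle y^2\rangle)\le\theta+z\theta/2+2B^3\theta^2 .$$
Finally, $z\theta/2\le B^3\theta^2+z^2/(16B^3)$, which proves (8). ∎

## H Proof of Lemma 4

Here $B=1$ and $\langle y\rangle=(a-c)/(2M)$. In step 3 we have $\lambda M/N<\delta\le2M$. Therefore $K\le105M/\delta$ and $N/(2K)\ge\lambda/210\ge1$, which gives
$$r\ge\frac{N\delta}{420M}. \tag{9}$$
Given $a$ and $\hat c$, the $r$ tests are independent.

**An accurate anchor.** Suppose $|a-c|\le\epsilon_0$. By (2) and (3), each test clicks with probability at most
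$$(K\epsilon_0/M)^2\le p_0:=(210C_0/\lambda)^2 .$$
The choice of $\lambda$ makes $2p_0^{1/4}=e^{-1260M/m}$. By (9), the probability of at least $r/4$ clicks is at most $2^rp_0^{r/4}\le e^{-3n\delta}$.

On that event $(T'-c)^+\le\epsilon_0+\delta$. In all other cases $(T'-c)^+\le\epsilon_0$. Hence
$$\mathbb E\,e^{3n(T'-c)^+}\le2e^{3n\epsilon_0}=\Gamma .$$
Both parts of (1) follow for $T=T'-(\log\Gamma)/n$.

**An arbitrary anchor.** Put $\Delta=|\hat c-c|$, so that $\mathbb E\Delta\le\epsilon_0$ by (E2). Condition on $\hat c$ and distinguish three cases.

- If $\delta\le\lambda M/N$, then $(c-T')^+\le\Delta+\lambda M/N$.
- If $\delta>\lambda M/N$ and $\Delta>\delta/2$, then $(c-T')^+\le\Delta+\delta\le3\Delta$.
- If $\delta>\lambda M/N$ and $\Delta\le\delta/2$, then $c-a\ge\delta/2$. By Lemma 3, every eigenphase satisfies $|\theta|\ge\delta/(16M)\ge2\pi/K$. By (3), each test clicks with probability at least $\frac12\cdot\frac34=\frac38$. Hoeffding's inequality gives $\Pr(T'=a)\le e^{-r/32}\le32/r$. By (9), the conditional mean of $(c-T')^+$ is at most $\Delta+13440M/N$.

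Altogether,
$$\mathbb E[(c-T)^+\mid a]\le3\epsilon_0+\frac{(\lambda+13440)M}{N}+\frac{\log\Gamma}{n}\le\frac{Ce^{CM/m}}n .\qquad∎$$

## I Proof of Lemma 5

The function
$$\varphi(\phi)=\frac1{2\pi}\Big(d+\sum_l|l|\hat w_le^{\mathrm il\phi}\Big)$$
is nonnegative and has integral $d$. Cut the circle into $d$ arcs of $\varphi$-mass one, and choose a point $\phi_j$ in each. Let $r=e^{-2/d}$ and
$$\kappa(x)=\log|1-re^{\mathrm ix}|^2=-\sum_{l\ne0}\frac{r^{|l|}}{|l|}e^{\mathrm ilx}.$$
Then
$$\int\kappa(x-\phi)\varphi(\phi)\,d\phi=-\sum_{l\ne0}r^{|l|}\hat w_le^{\mathrm ilx}.$$
Since $1-r^{|l|}\le2|l|/d$, this differs from $\hat w_0-w(x)$ by at most $2$.

Comparing arc by arc, the sum $\sum_j\kappa(x-\phi_j)$ differs from the integral by at most the total variation of $\kappa$. That variation is $4\log\frac{1+r}{1-r}\le4\log(d+1)$. Therefore
$$f(x)=\prod_{j=1}^d|1-re^{\mathrm i(x-\phi_j)}|^2$$
is within a factor $e^2(d+1)^4$ of $e^{\hat w_0-w(x)}$ everywhere.

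Since $w(0)=0$ and $|w'|\le d$, we have $\int_{-\pi}^\pi e^{-w}\ge1/d$. The density $p=f/\int f$ has the required form, and
$$p\le e^4(d+1)^8d\,e^{-w}\le(2d+2)^9e^{-w}.\qquad∎$$

## J Proof of Lemma 6

**The window exists.** We have $0<s\le\sqrt2M$ and $\omega(0)=0$. The four terms of (4) contribute at most $(1+\log K)/\pi$, $1/2$, $1/3$ and $26B^3$ to $\sum_l|l||\hat\omega_l|$. By the choice of $K$,
$$\sum_l|l||\hat\omega_l|\le\frac{\log K}\pi+28B^3\le\frac{m'}s .$$
So Lemma 5 applies to $w=ns\,\omega$ with $d=m'n$.

**The shape of $\omega$.** For $|x|\le\pi$,
$$\sum_{l\ge1}\frac{1-\cos lx}{l^2}=\frac{\pi|x|}2-\frac{x^2}4,$$
and the terms with $l>K$ sum to at most $2/K$. Also $(|x|+\sin x)/2\ge(\sin x)^+$ and $x^2/(4\pi)\le B^3(1-\cos x)$. Hence $\omega\ge g+(1-F_K-2/\pi)/K$. With (3), this yields
$$\omega\ge g-\frac1K\ \text{ everywhere},\qquad \omega(x)\ge\frac1{10K}\ \text{ for }\frac{2\pi}K\le|x|\le\pi. \tag{10}$$

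**The moment bounds.** Condition on step 1, and suppose $K\ge4$. The periodic function $g$ is $26B^3$-Lipschitz. For any eigenphase $\theta$ and any $|\phi|\le3\pi/K$, (10) and Lemma 3 give
$$\omega(\theta-\phi)\ge g(\theta)-\frac{250B^3}K\ge\frac{a-c}s-\frac{z^2}{16B^3}-\frac{250B^3}K .$$
By Lemma 5 and the definition of $T_*$, step 4 therefore passes with probability at most
$$\tfrac12\,e^{-n(T_*-c)}\exp\Big(\frac{nsz^2}{16B^3}\Big).$$

In step 2 the samples of $y^2$ lie in $[0,B^2]$. By Hoeffding's inequality, that step passes with probability at most
$$\exp(-2Mnz^2/B^4)=\exp(-nsz^2/B^3).$$

The two steps use independent calls. So the routine accepts with conditional probability at most $\frac12e^{-n(T_*-c)}$.

Since $c\ge-M$, we have
$$e^{n(T-c)}\le\tfrac12+\mathbf 1\{\text{accept}\}\,e^{n(T_*-c)} .$$
Hence $\mathbb E\,e^{n(T-c)}\le1$. The second part of (1) follows from $T\le M$.

**Accuracy.** Put $B_0=2M/\sigma$ and $K_0=\exp(\pi m'/\sigma-28\pi B_0^3)$. We always have $(c-T)^+\le2M+1$. If $K_0<8$, then $m$ is bounded in terms of $M$ and $\sigma$, and the claim holds with a large enough $C(M,\sigma)$.

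Assume $K_0\ge8$, and let $n\to\infty$. Then
$$a=c+O_P(n^{-1/2}),\qquad s^2=\sigma^2+M^2n^{-1/4}+O_P(n^{-1/2}).$$
Each step passes with probability tending to one:

- In step 1, $K_0/2\le K\le2K_0$ with probability tending to one.
- In step 2, the average is $\sigma^2+O_P(n^{-1/2})$.
- In step 3, all attempts fail with probability at most $(1-1/(1+B^2))^n$.
- In step 4, (2) gives $\Pr(|\theta|>\pi/K)\le K^2\langle y\rangle^2$, which tends to zero in probability. If $|\theta|\le\pi/K$, the failure probability is at most the mass of $p$ outside $[-2\pi/K,2\pi/K]$. By (10), this mass is at most $2\pi(2d+2)^9e^{-ns/(10K)}$, which also tends to zero in probability.

By bounded convergence,
$$\limsup_{n\to\infty}\mathbb E(c-T)^+\le\frac{500\sigma B_0^3}{K_0}=500\sigma B_0^3\exp\Big(28\pi B_0^3+\frac{\pi(\lceil M\rceil+2)}\sigma\Big)\,e^{-\pi m/\sigma}.\qquad∎$$
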